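\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1.}}
\newcommand{\pfclaim}[1]{\par\noindent\textit{Proof of Claim #1.}}

\begin{document}
\title{A sharp criterion for the strong convergence of parallel proximal methods with the furthest-element rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when parallel proximal methods for split equilibrium problems that select the furthest of several candidates converge strongly without a hybrid step. For centrally symmetric problems, including all solvable unconstrained affine ones, and for regular parameters $r_n$, strong convergence is guaranteed if and only if $\sum_n r_n^2/(r_0+\dots+r_n)^2=\infty$. For $r_n=\exp(n^\alpha)$ this means $\alpha\ge1/2$. Sufficiency extends Jones' theorem on greedy algorithms from projections to resolvents. Necessity already holds for two compact skew-adjoint operators. The extragradient version of the method also fails to converge strongly on linear problems.
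\end{abstract}

\section{Introduction}\label{intro}
Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. For a bifunction $f:C\times C\to\mathbb R$, write $EP(f,C)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$ \cite{BO}. Given bifunctions $f_i$ on $C$ and $F_j$ on $Q$, the split equilibrium problem (SEP) \cite{He,Hieu} asks for a point of
$$
\Omega=\Big\{x\in\bigcap_i EP(f_i,C):\ Ax\in\bigcap_j EP(F_j,Q)\Big\}.
$$
He \cite{He} solved SEPs by averaging resolvents. Hieu \cite{Hieu} kept only the candidate furthest from the current point, and used extragradient steps in $H_1$ and the resolvents $T_{r_n}^{F_j}$ in $H_2$:
\begin{equation}\label{PEP}
\begin{cases}
y_n^i=\arg\min\{\lambda f_i(x_n,y)+\frac12\|y-x_n\|^2:y\in C\},\\
z_n^i=\arg\min\{\lambda f_i(y_n^i,y)+\frac12\|y-x_n\|^2:y\in C\},\\
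\bar z_n=\text{the point }z_n^i\text{ furthest from }x_n,\\
\bar w_n=\text{the point }T_{r_n}^{F_j}(A\bar z_n)\text{ furthest from }A\bar z_n,\\
x_{n+1}=P_C\big(\bar z_n+\mu A^*(\bar w_n-A\bar z_n)\big).
\end{cases}
\end{equation}
He proved that (\ref{PEP}) converges weakly for all $r_n\ge d>0$. To obtain strong convergence he added a hybrid step, which projects $x_0$ onto an ever growing intersection of half-spaces. It is natural to ask when this expensive step is needed.

For general nonlinear data it cannot be omitted, by the examples of G\"uler \cite{Guler} and Hundal \cite{Hundal}. Recent nonlinear examples for other methods are in \cite{BT,BLW}. For linear data, and more generally for centrally symmetric data, two classical results suggest that it can. First, the proximal iteration of a single odd monotone operator converges strongly \cite{BBR,BL}. Second, so does the iteration that always projects onto the furthest member of a family of subspaces. This is Jones' theorem \cite{Jones}, see also \cite{BK20}. Temlyakov \cite{Tem} characterized the weakened selection rules for which it remains true, and Borodin and Kopeck\'a \cite{BK23} extended that characterization to symmetric convex sets. Symmetry alone is not enough, since products of three orthogonal projections in an arbitrary order may diverge in norm \cite{KM,KP}. The furthest-element rule continues to be studied \cite{CNR}, but we know of no result deciding whether Jones' theorem holds for resolvents.

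In this paper we show that the answer depends on the growth of $r_n$. Put
\begin{equation}\label{theta}
t_n=r_0+\dots+r_n,\qquad \theta_n=r_n/t_n .
\end{equation}
Suppose that $r_n$ is nondecreasing and $\theta_n$ is nonincreasing. We prove that the proximal method with the furthest-element rule converges strongly on all symmetric SEPs if and only if
$$\sum_{n}\theta_n^2=\infty.$$
Thus constant parameters, polynomially growing ones and even $r_n=\exp(n^{0.49})$ are insufficient, whereas $r_n=\exp(\sqrt n)$ suffices. The counterexamples consist of two compact skew-adjoint operators, have a unique solution, and involve no ties. We also show that the extragradient part of (\ref{PEP}) fails for two compact linear monotone operators. For convex quadratic minimization the slower growth $r_n=\exp(n^{1/4})$ suffices, while constant parameters still do not.

Section \ref{pre} contains the assumptions and three lemmas. The convergence and divergence theorems are proved in Section \ref{main}.

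\section{Preliminaries}\label{pre}
\begin{definition}
An SEP is \emph{symmetric} if there is $x^*\in H_1$ such that the reflection $x\mapsto2x^*-x$ preserves $C$ and all $f_i$, and the reflection $u\mapsto2Ax^*-u$ preserves $Q$ and all $F_j$. For $x^*=0$ this means that $C=-C$, $Q=-Q$, $f_i(-x,-y)=f_i(x,y)$ and $F_j(-u,-v)=F_j(u,v)$.
\end{definition}
For example, let $C=H_1$ and $Q=H_2$, and let every bifunction have the form $\ip{Bx-b}{y-x}$ with $B$ bounded, linear and monotone. Such an SEP is symmetric about each of its solutions. The methods below do not use $x^*$.

We use the following condition on a bifunction $F:Q\times Q\to\mathbb R$ (and likewise on $C$).

\medskip\noindent\textbf{Condition 1}
\begin{itemize}
\item[(A1)] $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$ for all $u,v\in Q$;
\item[(A2)] $\limsup_{t\to0^+}F(u+t(w-u),v)\le F(u,v)$ for all $u,v,w\in Q$;
\item[(A3)] $F(u,\cdot)$ is convex and lower semicontinuous for all $u\in Q$.
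\end{itemize}
The necessity part of our criterion uses a regularity condition on the parameters.

\medskip\noindent\textbf{Condition 2.} The positive sequence $\{r_n\}$ is nondecreasing and $\{\theta_n\}$ is nonincreasing.

\medskip
Since $1/\theta_n=\sum_{k=0}^n r_{n-k}/r_n$, Condition 2 holds whenever $r_{n+1}/r_n$ is nonincreasing and at least $1$. This covers $r_n=(n+1)^\beta$ with $\beta\ge0$ and $r_n=\exp(n^\alpha)$ with $0<\alpha\le1$.

\begin{lemma}\cite[Lemma 2.12]{CH}\label{lem:res}
Let $F$ satisfy Condition 1 and let $r>0$. For every $u$ there is a unique $w=T_r^Fu\in Q$ such that
\begin{equation}\label{res}
rF(w,v)\ge\ip{u-w}{v-w}\quad\text{for all }v\in Q.
\end{equation}
The mapping $T_r^F$ is firmly nonexpansive and its fixed point set is $EP(F,Q)$.
\end{lemma}
If $F(u,v)=\ip{Bu}{v-u}$ on the whole space, then $T_r^F=(I+rB)^{-1}$. The next lemma uses oddness in the manner of \cite{BBR,BL}.

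\begin{lemma}\label{lem:odd}
Let $F$ satisfy Condition 1, $Q=-Q$ and $F(-u,-v)=F(u,v)$. Then $T_r^F$ is odd. If $w=T_r^Fu$ and $w'=T_s^Fu'$, then $\ip{u-w}{w}\ge0$ and
\begin{equation}\label{odd}
|\ip{u-w}{w'}|\le\ip{u-w}{w}+\frac rs\,\|u'-w'\|\,(\|w\|+\|w'\|).
\end{equation}
\end{lemma}
\begin{proof}
Oddness follows from the uniqueness in Lemma \ref{lem:res}. By (\ref{res}) and (A1),
$$\tfrac1r\ip{u-w}{w'-w}+\tfrac1s\ip{u'-w'}{w-w'}\le F(w,w')+F(w',w)\le0 .$$
This gives (\ref{odd}) without the absolute value. Replacing $(u',w')$ by $(-u',-w')$ gives (\ref{odd}), and the choice $u'=w'=0$ gives $\ip{u-w}{w}\ge0$.
\end{proof}

\begin{lemma}\label{lem:v}
Assume Condition 2 and put $v_n=r_0^2+\dots+r_n^2$. Then, for $k\le n$,
$$\frac{r_nt_n}{2}\le v_n\le r_nt_n,\qquad \frac{t_n}{2t_k}\le\frac{v_n}{v_k}\le2\Big(\frac{t_n}{t_k}\Big)^2 .$$
\end{lemma}
\begin{proof}
The bound $v_n\le r_nt_n$ follows from $r_k\le r_n$. Also $v_n\ge\theta_n\sum_{k\le n}r_kt_k\ge\theta_nt_n^2/2=r_nt_n/2$. The bounds for $v_n/v_k$ now follow from $1\le r_n/r_k\le t_n/t_k$.
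\end{proof}

We shall also use the weighted Hardy inequality \cite{HLP}: for $r_n>0$ and $\beta_n\ge0$,
\begin{equation}\label{hardy}
\sum_n r_n\Big(\frac1{t_n}\sum_{k\le n}r_k\beta_k\Big)^2\le4\sum_nr_n\beta_n^2 .
\end{equation}

\section{Main results}\label{main}
We first study the version of (\ref{PEP}) with proximal steps in both spaces. Infinite families and approximate selection are allowed.

\begin{algorithm}\label{alg}(Parallel proximal method with the furthest-element rule)\\
\textbf{Initialization.} Take $x_0\in C$, $r_n\ge d>0$, $0<\mu<2/\|A\|^2$ and $0<\gamma\le1$.\\
\textbf{Step 1.} Among the points $z_n^i=T_{r_n}^{f_i}x_n$ select $\bar z_n$ with $\|\bar z_n-x_n\|\ge\gamma\sup_i\|z_n^i-x_n\|$.\\
\textbf{Step 2.} Among the points $w_n^j=T_{r_n}^{F_j}(A\bar z_n)$ select $\bar w_n$ with $\|\bar w_n-A\bar z_n\|\ge\gamma\sup_j\|w_n^j-A\bar z_n\|$.\\
\textbf{Step 3.} Put $x_{n+1}=P_C(\bar z_n+\mu A^*(\bar w_n-A\bar z_n))$, increase $n$ by one and return to Step 1.
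\end{algorithm}
For finite families, $\gamma=1$ and $f_i=0$, Algorithm \ref{alg} is exactly (\ref{PEP}).

\begin{theorem}[Strong convergence theorem]\label{theo1}
Consider a symmetric SEP whose bifunctions satisfy Condition 1. If
\begin{equation}\label{suff}
\sum_{n\ge1}\min\{\theta_n^2,1/n\}=\infty,
\end{equation}
then every sequence $\{x_n\}$ generated by Algorithm \ref{alg} converges strongly to a point of $\Omega$.
\end{theorem}
\begin{proof}
By translation we may take $x^*=0$. All resolvents then fix $0$, so they do not increase norms. Put
\begin{gather*}
\xi_n=x_n-\bar z_n,\qquad\eta_n=A\bar z_n-\bar w_n,\qquad s_n=\bar z_n-\mu A^*\eta_n,\qquad p_n=s_n-x_{n+1},\\
c_n=\|\xi_n\|+\|\eta_n\|,\qquad\delta_n=\ip{\xi_n}{\bar z_n}+\mu\ip{\eta_n}{\bar w_n}+\ip{p_n}{x_{n+1}}.
\end{gather*}
The three terms of $\delta_n$ are nonnegative by Lemma \ref{lem:odd} and because $0\in C$. The proof has three claims.

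\claim1 The sequence $\{\|x_n\|\}$ is nonincreasing, $\sum c_n^2<\infty$ and $\sum\delta_n<\infty$.
\pfclaim1 Add the relations
\begin{align*}
\|x_n\|^2-\|\bar z_n\|^2&=\|\xi_n\|^2+2\ip{\xi_n}{\bar z_n},\\
\|\bar z_n\|^2-\|s_n\|^2&\ge\mu(2-\mu\|A\|^2)\|\eta_n\|^2+2\mu\ip{\eta_n}{\bar w_n},\\
\|s_n\|^2-\|x_{n+1}\|^2&=\|p_n\|^2+2\ip{p_n}{x_{n+1}},
\end{align*}
and sum over $n$.

\claim2 $\{x_n\}$ is a Cauchy sequence.
\pfclaim2 We follow the strategy of Jones \cite{Jones}. Below, $K$ denotes constants depending only on $\|x_0\|,\|A\|,\mu,\gamma$. Fix $k<n$, and let $f_i$ and $F_j$ be the bifunctions selected at iteration $k$. By the selection rules at iteration $n$,
$$\|x_n-z_n^i\|\le c_n/\gamma,\qquad\|A\bar z_n-w_n^j\|\le c_n/\gamma,\qquad\|Ax_n-w_n^j\|\le Kc_n .$$
Apply (\ref{odd}) with $(w,w')=(\bar z_k,z_n^i)$ and with $(w,w')=(\bar w_k,w_n^j)$. This yields
\begin{align*}
|\ip{\xi_k}{x_n}|&\le\ip{\xi_k}{\bar z_k}+Kc_n(c_k+r_k/r_n),\\
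|\ip{\eta_k}{Ax_n}|&\le\ip{\eta_k}{\bar w_k}+Kc_n(c_k+r_k/r_n).
\end{align*}
Moreover $|\ip{p_k}{x_n}|\le\ip{p_k}{x_{k+1}}$, because $x_{k+1}=P_Cs_k$ and $\pm x_n\in C$. Since $x_k-x_{k+1}=\xi_k+\mu A^*\eta_k+p_k$ and $\sum_{k<n}c_k\le K\sqrt n$, summation gives
\begin{equation}\label{key}
|\ip{x_m-x_n}{x_n}|\le\sum_{k\ge m}\delta_k+Kc_n\big(\sqrt n+1/\theta_n\big),\qquad m<n.
\end{equation}
By (\ref{suff}) and $\sum c_n^2<\infty$, the last term tends to zero along some subsequence $\{n_l\}$. The identity $\|x_m-x_n\|^2=\|x_m\|^2-\|x_n\|^2-2\ip{x_m-x_n}{x_n}$ then shows that
$$\limsup_{l\to\infty}\|x_m-x_{n_l}\|^2\le\epsilon_m:=\|x_m\|^2-\lim_{n\to\infty}\|x_n\|^2+2\sum_{k\ge m}\delta_k .$$
Hence $\|x_m-x_{m'}\|\le\sqrt{\epsilon_m}+\sqrt{\epsilon_{m'}}$, and $\epsilon_m\to0$.

\claim3 The limit $p$ of $\{x_n\}$ belongs to $\Omega$.
\pfclaim3 Since $c_n\to0$, we have $z_n^i\to p\in C$ and $w_n^j\to Ap\in Q$ for all $i,j$. For $y\in C$, (A1) and (\ref{res}) give
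$$f_i(y,z_n^i)\le-f_i(z_n^i,y)\le\|x_n-z_n^i\|\,\|y-z_n^i\|/d\to0 .$$
So $f_i(y,p)\le0$ for all $y\in C$, by (A3). For $y_t=p+t(y-p)$ with $0<t<1$, convexity gives $0=f_i(y_t,y_t)\le tf_i(y_t,y)$. By (A2), $f_i(p,y)\ge0$. The same argument applies to $F_j$ and $Ap$.
\end{proof}

Theorem \ref{theo1} contains Jones' theorem and its extension in \cite{BK23} for a constant weakness parameter. Indeed, let $D_j=-D_j$ be nonempty closed convex sets in $C=Q=H_1=H_2$. Take $A=I$, $\mu=1$, $f_i=0$, $F_j(u,v)=\operatorname{dist}(v,D_j)-\operatorname{dist}(u,D_j)$ and $r_n=2^n(1+\|x_0\|)$. Then $w_n^j=P_{D_j}x_n$ and $\theta_n\ge1/2$.

The next theorem shows that the term $c_n/\theta_n$ in (\ref{key}) is a real obstruction.

\begin{theorem}[Divergence theorem]\label{theo2}
Assume Condition 2 and $\sum\theta_n^2<\infty$. Then there are compact skew-adjoint operators $K_1,K_2$ on a separable Hilbert space $H$ and a point $x_0\in H$ with the following property. Let
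$$C=Q=H,\quad A=I,\quad\mu=\gamma=1,\quad f_i=0,\quad F_j(u,v)=\ip{K_ju}{v-u}\quad(j=1,2).$$
Then $\Omega=\{0\}$, the furthest element in Step 2 is unique at every iteration, and $x_n\rightharpoonup0$, but $\inf_n\|x_n\|>0$.
\end{theorem}
\begin{proof}
We prescribe the order in which $K_1$ and $K_2$ are applied. One component of $x_n$ then makes successive quarter turns, as in \cite{Guler,Hundal}. A second, orthogonal component acts as a clock, which forces the furthest-element rule to follow the prescribed order.

Let $\rho$ be a sufficiently large absolute constant. The constants in $O(\cdot)$ below are absolute and do not depend on $\rho$. Choose $n_0$ with $\theta_{n_0}\le\rho^{-3}$, put $m_0=-1$, and for $j\ge1$ put
$$\tau_j=\rho^jt_{n_0},\qquad m_j=\max\{n:t_n\le\tau_j\},\qquad V_j=v_{m_j}.$$
\emph{Stage} $j$ consists of the indices $m_{j-1}<n\le m_j$. For $n\ge n_0$ we have $t_n\ge(1-\rho^{-3})t_{n+1}$. Hence $r_{n+1}\le2r_n$ for such $n$, and $t_{m_j}\ge(1-\rho^{-3})\tau_j$. The parameters $r_n$ of stage $j$ are at most $\rho^{-3}\tau_j$, and their sum is at least $0.9\tau_j$. In particular the sum of $\theta_n^2$ over stage $j$ is at least $0.9\theta_{m_j}$. Together with Lemma \ref{lem:v}, this gives
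\begin{equation}\label{stages}
\sum_j\theta_{m_j}<\infty,\qquad\tfrac14\rho^{j-l}\le V_j/V_l\le8\rho^{2(j-l)}\quad(l<j).
\end{equation}
Put $\sigma_n=1$ in the odd stages and $\sigma_n=2$ in the even stages. We construct $K_1,K_2$ as direct sums on $H=\ell^2\oplus\bigoplus_{l\ge1}\mathbb C$, regarded as a real Hilbert space, and define
$$x_{n+1}=(I+r_nK_{\sigma_n})^{-1}x_n .$$
Write $y_n$ for the $\ell^2$-component of $x_n$, and take $y_0=e_1$.

\claim1 The operators can be defined on $\ell^2$ so that $y_n\rightharpoonup0$ and $\inf_n\|y_n\|>0$.
\pfclaim1 For odd $l$ put $K_1e_l=-\omega_le_{l+1}$ and $K_1e_{l+1}=\omega_le_l$. Define $K_2$ by the same formulas for even $l$, and put $K_2e_1=0$. On the plane $\operatorname{span}\{e_l,e_{l+1}\}$, the corresponding resolvent rotates by the angle $\arctan(r\omega_l)$ from $e_l$ towards $e_{l+1}$ and multiplies the norm by $(1+r^2\omega_l^2)^{-1/2}$. Choose $\omega_j$ so that
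$$\sum_{m_{j-1}<n\le m_j}\arctan(r_n\omega_j)=\pi/2 .$$
At the value $\omega_j=2/\tau_j$ the sum would be at least $0.9\cdot1.8>\pi/2$. So there is a solution $0<\omega_j\le2/\tau_j$.

By induction, $y_n\in\operatorname{span}\{e_j,e_{j+1}\}$ during stage $j$, and $y_{m_j+1}$ is a multiple of $e_{j+1}$. Thus $y_n\rightharpoonup0$. Since $r_n\omega_j\le2\theta_n$ in stage $j$, we also have $\|y_n\|^2\ge\exp(-4\sum_k\theta_k^2)$. Claim 1 follows.

\medskip
We now define the clock. Put $q_l=\rho^5/\tau_l^2$, and let
$$a_l\in I_l:=\big[1/V_l,\ \rho^{1/4}/V_l\big]$$
be parameters, to be fixed in Claim 3. On the $l$-th copy of $\mathbb C$, the operator whose index has the parity of $l$ multiplies by $2\mathrm i\sqrt{a_l}$, and the other operator multiplies by $\mathrm i\sqrt{a_l}$. The corresponding coordinate of $x_0$ is $(q_l/3a_l)^{1/2}$. Since $q_l/a_l\le q_lV_l\le\rho^5\theta_{m_l}$, (\ref{stages}) shows that $x_0\in H$.

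Both operators are skew-adjoint, and they are compact because $\omega_l,a_l\to0$. As $K_1$ is injective, $\Omega=\{0\}$. Every clock coordinate of $x_n$ tends to zero, because $\sum r_n^2=\infty$. It remains to choose the $a_l$ so that
$$\Delta_n:=r_n^{-2}\Big(\|x_n-(I+r_nK_1)^{-1}x_n\|^2-\|x_n-(I+r_nK_2)^{-1}x_n\|^2\Big)$$
is positive in the odd stages and negative in the even stages.

If $K$ is multiplication by $\mathrm i\omega$, then $|x-(I+rK)^{-1}x|^2=r^2\omega^2|x|^2/(1+r^2\omega^2)$. Let $\Pi_l$ be the orthogonal projection onto $\operatorname{span}\{e_l,e_{l+1}\}$. Then $\Delta_n=E_n+\sum_l(-1)^{l+1}b_l(n)$, where
$$E_n=\sum_l(-1)^{l+1}\frac{\omega_l^2\|\Pi_ly_n\|^2}{1+r_n^2\omega_l^2},\qquad
b_l(n)=\frac{q_l}{(1+a_lr_n^2)(1+4a_lr_n^2)}\prod_{k<n}\frac1{1+\chi_{kl}a_lr_k^2}.$$
Here $\chi_{kl}\in\{1,4\}$ is determined by the parities of $\sigma_k$ and $l$. We record three estimates. The first holds for all $n$, the other two for $n\ge n_0$:
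\begin{gather}
q_le^{-5a_lv_n}\le b_l(n)\le q_l,\label{b1}\\
b_l(n)\le q_l(1+a_lv_n/20)^{-20},\label{b2}\\
e^{-20a_lr_n^2}\,b_l(n)\le b_l(n+1)\le b_l(n)/(1+a_lr_n^2).\label{b3}
\end{gather}
Estimate (\ref{b1}) follows from $1+s\le e^s$, and (\ref{b3}) also uses $r_n\le r_{n+1}\le2r_n$. For (\ref{b2}), note that $r_k^2\le r_n^2\le2\theta_nv_n\le v_n/20$ for $k\le n$. By concavity, $\log(1+a_lr_k^2)\ge(20r_k^2/v_n)\log(1+a_lv_n/20)$, and we sum over $k\le n$.

For $j\ge1$ consider the window
$$W_j=\{n:\rho^{-1/2}\tau_j<t_n\le\rho^{1/2}\tau_j\}.$$
It contains $m_j$ and $m_j+1$, lies in stages $j$ and $j+1$, and consists of indices larger than $n_0$. For $n\in W_j$ put $u_n=r_n^2/V_j$, and define $U_n$ by
$$(-1)^{j+1}\Delta_n=b_j(n)-U_n .$$

\claim2 For every choice of the $a_l\in I_l$ and all $n\in W_j$, we have $q_{j+1}/2\le U_n\le2q_{j+1}$. If also $n+1\in W_j$, then
\begin{equation}\label{once}
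b_j(n)\le U_n\quad\Longrightarrow\quad b_j(n+1)<U_{n+1}.
\end{equation}
\pfclaim2 By Lemma \ref{lem:v}, $v_n\le8\rho V_j$, so $u_n\le2\theta_nv_n/V_j\le1$. Condition 2 gives $r_{m_j}\le\rho^{1/2}r_n$. Since $V_j\le r_{m_j}\tau_j$, it follows that
\begin{equation}\label{un}
r_n/\tau_j\le\rho^{1/2}u_n .
\end{equation}
The quantity $U_n$ equals $b_{j+1}(n)$ plus a signed sum of $E_n$ and of the $b_l(n)$ with $l\ne j,j+1$. We bound the size and the increment of each term. By (\ref{b3}),
\begin{equation}\label{inc}
|b_l(n+1)-b_l(n)|\le20\rho^{1/4}(V_j/V_l)\,u_n\,b_l(n).
\end{equation}

\emph{Terms with $l>j$.} Lemma \ref{lem:v} gives $a_{j+1}v_n\le2\rho^{1/4}t_n/t_{m_{j+1}}\le4\rho^{-1/4}$. So $b_{j+1}(n)=q_{j+1}(1+O(\rho^{-1/4}))$ by (\ref{b1}). Also $\sum_{l\ge j+2}b_l(n)\le2\rho^{-2}q_{j+1}$. By (\ref{stages}) and (\ref{inc}), the increments of all these terms add up to $O(\rho^{-3/4}q_{j+1}u_n)$.

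\emph{Terms with $l<j$.} Here $a_lv_n\ge t_n/(2\tau_l)\ge\rho^{(j-l)/2}/2$ and $q_l\le\rho^{4(j-l)}q_{j+1}$. Hence (\ref{b2}) gives $b_l(n)=O(\rho^{-6(j-l)}q_{j+1})$. By (\ref{stages}) and (\ref{inc}), the increments add up to $O(\rho^{-3}q_{j+1}u_n)$.

\emph{The term $E_n$.} Only the indices $j-1\le l\le j+2$ contribute, and for them $\omega_l^2\le4\rho^2/\tau_j^2=4q_{j+1}/\rho$. Thus $E_n=O(q_{j+1}/\rho)$. Furthermore $\|y_n\|\le1$, $\|y_{n+1}-y_n\|\le2r_n/\tau_j$, and
$$r_{n+1}^2\omega_l^2\le16\rho^2r_n^2/\tau_j^2\le16r_n/\tau_j,$$
because $r_n/\tau_j\le\rho^{1/2}\theta_n\le\rho^{-2}$. Using (\ref{un}), we get
$$|E_{n+1}-E_n|=O(\rho^{-1}q_{j+1}r_n/\tau_j)=O(\rho^{-1/2}q_{j+1}u_n).$$

For large $\rho$ we conclude that $q_{j+1}/2\le U_n\le2q_{j+1}$ and $|U_{n+1}-U_n|<q_{j+1}u_n/4$. If $b_j(n)\le U_n$, then (\ref{b3}) and $a_jr_n^2\ge u_n$ give
$$b_j(n+1)\le\frac{U_n}{1+u_n}\le U_n-\frac{U_nu_n}{2}\le U_n-\frac{q_{j+1}u_n}{4}<U_{n+1}.$$

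\claim3 There are $a_l\in I_l$ such that $(-1)^{j+1}\Delta_n>0$ for every $j$ and every $n$ in stage $j$.
\pfclaim3 For $a=(a_l)\in\prod_lI_l$ put
$$\Psi_j(a)=(-1)^{j+1}(\Delta_{m_j}+\Delta_{m_j+1}).$$
This function is continuous in the product topology. Indeed, $E_n$ does not depend on $a$, each $b_l(n)$ is a continuous function of $a_l$, and $b_l(n)\le q_l$ with $\sum q_l<\infty$.

For $n\in\{m_j,m_j+1\}$ we have $V_j\le v_n\le2V_j$. If $a_j$ is the left endpoint of $I_j$, then (\ref{b1}) gives $b_j(n)\ge e^{-10}\rho^2q_{j+1}>U_n$, so $\Psi_j(a)>0$. If $a_j$ is the right endpoint, then (\ref{b2}) gives $b_j(n)=O(\rho^{-3}q_{j+1})$, so $b_j(n)<U_n$ and $\Psi_j(a)<0$.

By the Schauder--Tychonoff theorem, the continuous self-map $a\mapsto\big(P_{I_j}(a_j+\Psi_j(a))\big)_j$ of the compact convex set $\prod_jI_j$ has a fixed point. The signs at the endpoints force $\Psi_j(a)=0$ for all $j$ at this point.

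If $b_j(m_j)\le U_{m_j}$, then (\ref{once}) would give $\Psi_j(a)<0$. Hence $(-1)^{j+1}\Delta_n$ is positive at $n=m_j$ and negative at $n=m_j+1$. By (\ref{once}), it is positive for all $n\le m_j$ in $W_j$ and negative for all $n>m_j$ in $W_j$. These are the required signs.

The only indices outside the windows are those with $t_n\le\rho^{-1/2}\tau_1$. For them $a_1v_n\le4\rho^{-1/4}$, so $b_1(n)\ge q_1/2$. This exceeds $|E_n|+\sum_{l\ge2}b_l(n)=O(\rho^{-2}q_1)$, and therefore $\Delta_n>0$.

Thus the furthest-element rule selects $\sigma_n$ at every iteration, and the theorem follows from Claim 1.
\end{proof}

\begin{corollary}[Sharp criterion]\label{cor1}
Under Condition 2 the following statements are equivalent.
\begin{itemize}
\item[\rm i.] $\sum_n\theta_n^2=\infty$.
\item[\rm ii.] Algorithm \ref{alg} converges strongly for every symmetric SEP satisfying Condition 1.
\item[\rm iii.] For every pair of compact skew-adjoint operators $K_1,K_2$ and every $x_0$, the iteration that moves from $x_n$ to the further of the two points $(I+r_nK_j)^{-1}x_n$ converges strongly.
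\end{itemize}
For $r_n=\exp(n^\alpha)$ with $0<\alpha\le1$, they hold if and only if $\alpha\ge1/2$.
\end{corollary}
\begin{proof}
By Cauchy's condensation test, i.\ means that $\sum_k2^k\theta_{2^k}^2=\infty$, and (\ref{suff}) means that $\sum_k\min\{2^k\theta_{2^k}^2,1\}=\infty$. These two conditions are equivalent. So i.\ implies ii.\ by Theorem \ref{theo1}. Statement iii.\ is a special case of ii., and it implies i.\ by Theorem \ref{theo2}. For $r_n=\exp(n^\alpha)$, the number $\theta_n$ has the order of $n^{\alpha-1}$.
\end{proof}

The failure is caused by the selection rule. For $r_n=1$, the composition and the average of the two resolvents are linear averaged mappings, so their iterates converge strongly \cite{BBR}.

The extragradient part of (\ref{PEP}) has the same defect, and there the step size is bounded.

\begin{corollary}\label{cor2}
For every $\lambda>0$ there are compact linear monotone operators $B_1,B_2$ on $H$ with $\lambda\|B_i\|\le1/2$ and a point $x_0$ with the following property. For $C=Q=H$, $A=I$, $F_j=0$ and $f_i(x,y)=\ip{B_ix}{y-x}$, the sequence generated by (\ref{PEP}) converges weakly but not strongly, whatever $r_n$ and $\mu$ are.
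\end{corollary}
These $f_i$ satisfy all the hypotheses of \cite[Theorem 1]{Hieu}. They are monotone, affine in $y$, and jointly weakly continuous by compactness. They are also Lipschitz-type continuous with constants $c_1=c_2=1/(4\lambda)$, for which the step size $\lambda$ is admissible.

\begin{proof}
Take $K_1,K_2$ and $x_0$ from Theorem \ref{theo2} with $r_n=1$. Apart from the line on which $K_2=0$, each $K_i$ is a direct sum of multiplications by imaginary numbers $\zeta$ with $|\zeta|\le1/4$. Put
$$g=\frac{\zeta}{1+\zeta},\qquad\beta=\frac{2g}{1+\sqrt{1-4g}},$$
with the principal square root. Then $\beta-\beta^2=g$, $|\beta|\le2|\zeta|$ and $\operatorname{Re}g=|g|^2$.

Suppose that $\operatorname{Re}\beta<0$. From $\operatorname{Im}g=(1-2\operatorname{Re}\beta)\operatorname{Im}\beta$ we get $|\operatorname{Im}\beta|\le|g|$. But then $\operatorname{Re}\beta=|g|^2+(\operatorname{Re}\beta)^2-(\operatorname{Im}\beta)^2>0$, a contradiction. Hence $\operatorname{Re}\beta\ge0$.

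Let $B_i$ multiply by $\beta/\lambda$ wherever $K_i$ multiplies by $\zeta$, and let $B_2e_1=0$. Then $B_i$ is compact and monotone, $\lambda\|B_i\|\le1/2$, and
$$z_n^i=(I-\lambda B_i+\lambda^2B_i^2)x_n=(I+K_i)^{-1}x_n .$$
Since $x_{n+1}=\bar z_n$, scheme (\ref{PEP}) generates the sequence of Theorem \ref{theo2}.
\end{proof}

Finally we consider split minimization of convex quadratic functions. Call an SEP \emph{quadratic} if $C=H_1$, $Q=H_2$ and every bifunction has the form $\frac12\ip{Sy}{y}-\frac12\ip{Sx}{x}$ with $S$ bounded, self-adjoint and positive semidefinite. The resolvent of such a bifunction is $(I+rS)^{-1}$.

\begin{theorem}[Quadratic problems]\label{theo3}
\leavevmode
\begin{itemize}
\item[\rm i.] If $\sum_{n\ge1}\min\{\theta_n^{4/3},1/n\}=\infty$, then Algorithm \ref{alg} converges strongly to a solution of every quadratic SEP. In particular, $r_n=\exp(n^{1/4})$ suffices.
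\item[\rm ii.] For $r_n=\mu=\gamma=1$ there is a quadratic SEP with $f_i=0$ and three bifunctions $F_j$ in which the three candidates in Step 2 are always equally far from $A\bar z_n$, and some choice among them gives a sequence that does not converge strongly.
\end{itemize}
\end{theorem}
\begin{proof}
i. We keep the notation of Theorem \ref{theo1}. Now $p_n=0$. The Cauchy--Schwarz inequality for the form $\ip{S\cdot}{\cdot}$ allows us to replace (\ref{odd}) by
$$|\ip{u-w}{w'}|^2\le\frac rs\ip{u-w}{w}\ip{u'-w'}{w'} .$$
The argument that gave (\ref{key}) then gives
$$|\ip{x_m-x_n}{x_n}|\le K\Big(c_n\sqrt n+h_n\sqrt{c_n/\theta_n}\Big),\qquad h_n=t_n^{-1/2}\sum_{k\le n}\sqrt{r_k\delta_k}.$$
By (\ref{hardy}), $\sum\theta_nh_n^2\le4\sum\delta_n<\infty$.

Suppose that the right-hand side stays away from zero. Then there is $\epsilon\in(0,1)$ such that every large $n$ satisfies $c_n^2\ge\epsilon/n$ or $c_n\theta_nh_n^2\ge\epsilon\theta_n^2$. In the second case
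$$\epsilon^{2/3}\theta_n^{4/3}\le(c_n^2)^{1/3}(\theta_nh_n^2)^{2/3}\le c_n^2+\theta_nh_n^2 .$$
In both cases $\min\{\theta_n^{4/3},1/n\}\le(c_n^2+\theta_nh_n^2)/\epsilon$, which contradicts the hypothesis. So the right-hand side tends to zero along a subsequence, and the proof ends as before.

ii. We first turn a vector by means of operators with separated scales, adapting an idea of Paszkiewicz and of Kopeck\'a and M\"uller \cite{KM,KP}. Then we use $A$ to make the three distances equal.

Let $j_0$ be large. For $j\ge j_0$ put $L=j^2$, $\Lambda=j^8$ and $\epsilon_j=2^{-j^4}$. Let $H_1$ be the orthogonal sum of lines $\mathbb Re_j$ and of spaces $Z_j$ of dimension $j^2$, for $j\ge j_0$. Put $X_j=\operatorname{span}\{e_j,e_{j+1}\}$.

For $1\le k\le L$ let $u_k=\cos\frac{k\pi}{2L}\,e_j+\sin\frac{k\pi}{2L}\,e_{j+1}$, let $\nu_k\in X_j$ be a unit vector orthogonal to $u_k$, and put $\kappa_k=\Lambda^{k-L-1}$. Since $\sum\kappa_k<1$, there are orthonormal vectors $\phi_k\in X_j\oplus Z_j$ with $P_{X_j}\phi_k=\sqrt{\kappa_k}\,\nu_k$. Define
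$$G^j=\epsilon_j\sum_k\Lambda^{-2k}\phi_k\otimes\phi_k,\qquad B_0=\sum_j\epsilon_jP_{Z_j},\qquad B_1=\sum_{j\text{ odd}}G^j,\qquad B_2=\sum_{j\text{ even}}G^j .$$
With $N_k=\Lambda^{2k}/\epsilon_j$, we have on $X_j$
$$P_{X_j}(I-G^j)^{N_k}=I-\sum_l\kappa_l\beta_{kl}\,\nu_l\otimes\nu_l,\qquad\beta_{kl}=1-(1-\epsilon_j\Lambda^{-2l})^{N_k}.$$
Here $\beta_{kk}\ge1/2$ and $\beta_{kl}\le\min\{1,\Lambda^{2(k-l)}\}$. So the terms with $l\ne k$ have total norm at most $4\kappa_k/\Lambda$. The power $j^4/\kappa_k$ of this contraction therefore differs from the projection onto $\mathbb Ru_k$ by at most $e^{-j^4/2}+4j^{-4}$.

Apply these powers successively for $k=1,\dots,L$. They take $e_j$ to within $O(j^{-2})$ of $\cos^L(\pi/2L)\,e_{j+1}$, and hence to within $O(j^{-2})$ of $e_{j+1}$. The projection $P_{X_j}$ occurs at most $\Lambda^{L+1}$ times. Replacing it each time by $(I-B_0)^{N_L}$ adds an error of at most $\Lambda^{L+1}\exp(-\Lambda^{2L})$. We obtain a product of at most $\Lambda^{4L}/\epsilon_j$ factors $I-B_i$, each preserving $X_j\oplus Z_j$, that takes $e_j$ to within $O(j^{-2})$ of $e_{j+1}$.

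Put $D=\sum_j\epsilon_{j-1}^2(e_j\otimes e_j+P_{Z_j})$ and $G_i=B_i+8D$. On $X_j\oplus Z_j$ we have $\epsilon_j^2I\le D\le\epsilon_{j-1}^2I$, so $B_i^2\le D$. The operators $I-G_i$ are contractions. Using them instead of $I-B_i$ adds an error of at most $8\epsilon_{j-1}^2\Lambda^{4L}/\epsilon_j=O(j^{-2})$.

Start from $x_0=e_{j_0}$ and apply the resulting products for $j=j_0,j_0+1,\dots$. The errors add up to less than $1/4$. The sequence thus passes within $1/4$ of every $e_j$ and does not converge strongly.

Since $G_i^2\le2B_i^2+128D^2\le3D$, we may define $Y_i=(3D-G_i^2)^{1/2}$ and
$$H_2=H_1\oplus H_1,\qquad Ax=(x,0),\qquad R_i=\begin{pmatrix}G_i&Y_i\\Y_i&I/2\end{pmatrix}.$$
We have $R_i\ge0$ because $2Y_i^2\le6D\le G_i$, and $\|R_i\|<1$ for large $j_0$. Hence $S_i=R_i(I-R_i)^{-1}$ is bounded, self-adjoint and positive semidefinite, with $(I+S_i)^{-1}=I-R_i$. For the corresponding bifunctions, Step 3 reads $x_{n+1}=(I-G_i)x_n$. The squared distances in Step 2 are $\|R_iAx_n\|^2=3\ip{Dx_n}{x_n}$ for $i=0,1,2$. So every order is admissible, including the one constructed above.
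\end{proof}

\section*{Conclusions}
For symmetric split equilibrium problems and regular parameters, the proximal method with the furthest-element rule is guaranteed to converge strongly exactly when $\sum\theta_n^2=\infty$. Below this threshold, and for extragradient steps, the weak convergence theorem of \cite{Hieu} cannot be upgraded even for compact linear data. Two questions remain open: the exact criterion for parameters that violate Condition 2, and the exact threshold for quadratic problems, for which Theorem \ref{theo3} gives only bounds.

\end{document}
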